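# On the Critical Smoothness for Registering Fractional Brownian Images

Claude

*Autonomous unpublished manuscript*

## Abstract

The transformation between two images of a scene is often discontinuous, and several registration methods are designed to impose as little regularity on it as possible. This paper asks how much regularity is needed. We answer the question when the reference image is a sample of a fractional Brownian field on the unit square, with any Hurst index $H\in(0,1)$. Smoothness is measured by the order $\alpha$ of the integrated modulus of continuity, so tears and large displacements are allowed. Among transformations with bounded area distortion, bounded variation ($\alpha=1$) almost surely guarantees uniqueness, and no smaller $\alpha$ does. Among area-preserving transformations the threshold is $1-H/2$: uniqueness holds above this value and fails below it. Below either threshold we construct an almost everywhere invertible transformation that moves all but an arbitrarily small fraction of the image and leaves the intensities exactly unchanged. In both uniqueness ranges the transformation can be estimated from noisy pixel averages, uniformly over bounded smoothness classes, provided that the moved image has some positive smoothness. For area-preserving transformations and known $H$, the estimator is an explicit kernel formula that needs no search and converges at a polynomial rate.

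**Key Words:** Bounded variation; Degenerate pixels; Discontinuity; Identifiability; Local nondeterminism; Nonparametric transformation; Optimal matching; Texture.

## 1 Introduction

Consider two satellite pictures of sea ice taken some days apart. Between the exposures the ice breaks along cracks of many sizes, and the pieces slide past one another. To measure the drift, one must find a transformation $T$ such that

$$M(T(x))=R(x), \tag{1}$$

where $R$ is the reference image and $M$ is the moved image. This is the image registration (IR) problem. In this example $T$ is not continuous, and its discontinuities need not lie on a few smooth curves. Yet some assumption on $T$ is necessary, because exchanging points of equal intensity turns one solution of (1) into another.

Existing methods deal with discontinuities in different ways. One group penalizes the total variation of $T$ (Brox et al. 2004, Zach et al. 2007), and another builds sliding boundaries into the deformation model (Bao et al. 2026). For incompressible materials, preservation of area or volume is often imposed (Haber and Modersitzki 2004). A third group, represented by Xing and Qiu (2011) and Qiu and Xing (2013), estimates $T$ by local smoothing, with no global regularity condition. That approach was criticized by Rohlfing and Avants (2012), on the ground that making two images look alike does not recover the true correspondence. Rohlfing (2012) had demonstrated this with a method that simply reorders pixels by intensity. Such a reordering has no spatial regularity, so the exchange leaves open how much regularity makes a perfect match a correct one.

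Qiu and Xing (2013) approached the ill-posedness of (1) through the image. They defined *degenerate pixels*, near which $R$ is constant on a region or along a segment. They proved consistency at an individual non-degenerate pixel, assuming that $T$ is continuously differentiable nearby and that competing patches of $M$ are sufficiently different, and they asked whether their conditions can be weakened. Absence of degenerate pixels is not by itself enough. For instance, $R(x)=|x-x_0|^2$ has none, but it is unchanged by every smooth twist about $x_0$. Uniqueness has to come from texture, and we use the standard texture model, the fractional Brownian field. For rough Gaussian fields, Anderes and Stein (2008) and Anderes and Chatterjee (2009) recovered a fixed smooth deformation, up to a rigid motion, from a single noiseless deformed sample. Their methods estimate derivatives of the deformation and do not apply to the transformations considered here.

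The goal of this paper is to locate the boundary between well-posed and ill-posed registration of such textures. For transformations with bounded area distortion, we show that the boundary is bounded variation. Thus total variation, long used for practical reasons, is the weakest regularity on our scale that identifies $T$. For area-preserving transformations the boundary is the smaller exponent $1-H/2$. To our knowledge, neither threshold was known. Below the thresholds, $T$ is ambiguous on nearly the whole image, although no pixel is degenerate.

Several earlier ideas enter the proofs. Hagege and Francos (2010) observed that integrals of nonlinear functions of the intensity make affine registration a linear problem. Our inversion formula is a nonparametric relative of their method, and its analysis uses moment techniques for Gaussian local times (Pitt 1978, Cuzick and DuPreez 1982, Xiao 1997). The non-uniqueness proof corrects an approximate solution at successively finer scales, in the spirit of Nash (1954). Each correction is a random matching problem, which we bound by dyadic chaining (Dudley 1969; see also Ajtai et al. 1984). A related flexibility result is due to Basu et al. (2018), who embedded one Bernoulli lattice field into an independent one by a Lipschitz injection. Their maps may omit most of the target, whereas ours must cover it with controlled area.

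The remainder of the paper is arranged as follows. Section 2 defines the classes of transformations and states the two thresholds. Section 3 describes the estimators, and Section 4 gives their properties. Section 5 lists some open questions. All proofs are in the supplementary materials that follow it.

## 2 The IR Problem and the Smoothness of the Mapping Transformation

Let $\Omega=[0,1)^2$, let $|A|$ denote the area of $A$, and let $\|\cdot\|_p$ be the $L^p$ norm. Functions that agree almost everywhere (a.e.) are identified. Throughout, $R$ is a sample of the fractional Brownian field with index $H\in(0,1)$. This is the continuous centered Gaussian field on the plane with

$$\mathbb E\{R(x)-R(y)\}^2=|x-y|^{2H},\qquad R(o)=0,$$

where $o=(-2,-2)$ lies outside the image. The moved image $M$ is any measurable function on $\Omega$. The words "almost surely" refer to the choice of $R$. Both $M$ and $T$ may depend on $R$ in any way.

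**Definition 1** A measurable map $T:\Omega\to\Omega$ has *distortion at most* $\Lambda\ge1$ if

$$\Lambda^{-1}|A|\le |T^{-1}(A)|\le\Lambda|A|\qquad\text{for all Borel }A\subseteq\Omega .$$

When $\Lambda=1$ it is called *area-preserving*. Injectivity is not assumed.

**Definition 2** For $0<\alpha\le1$ and a function $f$ on $\Omega$, let

$$[f]_\alpha=\sup_{v\ne0}\ |v|^{-\alpha}\int_{\Omega\cap(\Omega-v)}|f(x+v)-f(x)|\,dx .$$

The class $\mathcal T(\alpha,\Lambda)$ consists of all $T$ with distortion at most $\Lambda$ and $[T]_\alpha<\infty$. The subclass with $[T]_\alpha\le L$ is denoted by $\mathcal T(\alpha,\Lambda,L)$.

For $\alpha<1$, this is the seminorm of the Besov space $B^\alpha_{1,\infty}$. For $\alpha=1$, it is finite exactly when $T$ has bounded variation. As an example, suppose that $T$ has a bounded gradient off a closed set of cracks whose $s$-neighborhoods have area $O(s^{2-D})$, with $1\le D<2$. Then $[T]_{2-D}<\infty$.

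**Definition 3** The image $R$ *determines* a class of transformations if, for every $M$, at most one member of the class satisfies (1) a.e.

Define

$$\beta=1-\frac H2,\qquad \alpha_c(\Lambda)=\begin{cases}\beta,&\Lambda=1,\\ 1,&\Lambda>1.\end{cases}$$

**Theorem 1** *Almost surely, (i) $R$ determines $\mathcal T(\alpha,1)$ for every $\alpha\in(\beta,1]$, and (ii) $R$ determines $\mathcal T(1,\Lambda)$ for every $\Lambda\ge1$.*

**Theorem 2** *Almost surely, for every $\Lambda\ge1$ and $p>0$, there is an a.e. invertible map $S:\Omega\to\Omega$ with distortion at most $\Lambda$ such that*

$$R\circ S=R\ \text{ a.e.},\qquad |\{x:S(x)=x\}|<p,\qquad [S]_\alpha<\infty\ \text{ for all }\alpha<\alpha_c(\Lambda).$$

*In particular, $R$ does not determine $\mathcal T(\alpha,\Lambda)$ for any $\alpha<\alpha_c(\Lambda)$.*

The last statement follows by taking $M=R$, for which both $S$ and the identity solve (1). The two theorems settle every pair $(\alpha,\Lambda)$ except $(\beta,1)$. In the example above, an area-preserving motion is determined whenever the dimension of its cracks satisfies $D<1+H/2$. Allowing any area distortion, however small, raises the threshold from $\beta$ to 1.

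The exponents have an intuitive explanation. At resolution $r$, a level set of $R$ meets about $N=r^{-(2-H)}$ squares. A map that matches intensities at this resolution is put out of balance by the next layer of texture, by a relative amount $N^{-1/2}=r^\beta$. If area must be preserved, this surplus has to be carried across the image, at a cost of order $r^\beta$. If area may change slightly, the surplus is absorbed where it is, and only local rearrangements costing about $r$ remain.

## 3 Proposed Intensity-Based Estimators

Let $\mathcal D_j$ be the partition of $\Omega$ into half-open squares of side $2^{-j}$. The images consist of $n\times n$ square pixels $q$, where $n\ge4$ is a power of 2. Because $M$ is defined only a.e., we let each pixel record an average intensity:

$$Z_R(q)=n^2\int_qR+\varepsilon_R(q),\qquad Z_M(q)=n^2\int_qM+\varepsilon_M(q). \tag{2}$$

The errors are i.i.d., with a fixed distribution of mean 0 and variance $\sigma^2<\infty$. Let $\widehat R$ and $\widehat M$ be the averages of these data over dyadic squares of a common side $h\in[n^{-1/2},2n^{-1/2}]$.

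### 3.1 Estimation of an area-preserving transformation

Choose a smooth real function $\chi$ supported in $[1,2]$, and put

$$K(s)=\int\chi(\xi)^2\cos(\xi s)\,d\xi,\qquad \kappa(u)=\int\chi(\xi)^2e^{-\xi^2|u|^{2H}/2}\,d\xi .$$

Scale $\chi$ so that $\int_{\mathbb R^2}\kappa=1$. Given $\alpha\in(\beta,1]$ and an integer $k\ge0$, set

$$b=\frac{H(1-H)}4,\quad a=\frac{b(\alpha-\beta)}{64},\quad r=2^{-k},\quad l=\Big\lfloor \frac{bk}8\Big\rfloor,\quad j=\Big\lfloor\frac{(\alpha-\beta)l}4\Big\rfloor. \tag{3}$$

Let $T_k[R,M]$ be the function whose value on each $Q\in\mathcal D_j$ is

$$\frac1{r^2|Q|}\int_Q\int_\Omega y\,K\!\left(\frac{R(x)-M(y)}{r^H}\right)dy\,dx. \tag{4}$$

The estimator is $\widehat T=T_k[\widehat R,\widehat M]$ with $k=\lfloor(\eta/8)\log_2n\rfloor$, where $\eta$ is the smoothness assumed of $M$ in Section 4.

Formula (4) compares no patches and solves no optimization problem. Every location $y$ of the moved image receives a weight that depends only on its intensity. The kernel oscillates, and as a result the contributions of false matches cancel.

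### 3.2 Estimation under bounded area distortion

Given $\Lambda$ and $L$, let $\widetilde T$ minimize

$$\|\widehat M\circ T'-\widehat R\|_1\qquad\text{over }T'\in\mathcal T(1,\Lambda,L) \tag{5}$$

to within $1/n$. A measurable choice can be made from a countable dense subset of the class. This is a constrained form of total variation registration.

## 4 Statistical Properties of the Proposed Estimators

We first state that (4) inverts the noiseless problem.

**Theorem 3** *Almost surely, for every $\alpha\in(\beta,1]$ there is a finite $C$, depending on $R$, with the following property. For all $k$, all $T\in\mathcal T(\alpha,1)$ and all $M$ satisfying (1) a.e.,*

$$\|T_k[R,M]-T\|_1\le C\,(1+[T]_\alpha)\,2^{-ak}.$$

For noisy data, fix $\eta\in(0,H)$. Let $\Theta_R(\alpha,\Lambda,L)$ be the set of pairs $(T,M)$ that satisfy (1) a.e., with $T\in\mathcal T(\alpha,\Lambda,L)$ and $[M]_\eta\le L$. The condition on $M$ ensures that its pixel averages approximate it. In the next theorem $R$ is held fixed, and expectations are over the noise. The estimators $\widehat T$ and $\widetilde T$ see $R$ only through (2).

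**Theorem 4** *The following statements hold for almost every $R$.*

*(i) For every $\alpha\in(\beta,1]$ and $L<\infty$,*

$$\sup_{\Theta_R(\alpha,1,L)}\mathbb E\|\widehat T-T\|_1=O(n^{-a\eta/8}).$$

*(ii) For every $\Lambda\ge1$ and $L<\infty$,*

$$\sup_{\Theta_R(1,\Lambda,L)}\mathbb E\|\widetilde T-T\|_1\to0 .$$

*(iii) For every $\Lambda\ge1$ and $\alpha<\alpha_c(\Lambda)$, there are $L<\infty$ and $c>0$ such that, for all $n$, every estimator has maximal $L^1$ risk at least $c$ over $\Theta_R(\alpha,\Lambda,L)$. This remains true if $\sigma=0$ and $R$ is known.*

So the thresholds for uniformly consistent estimation are the same as those for uniqueness.

## 5 Concluding Remarks

For fractional Brownian images, we have found the critical smoothness for registration to be 1 under bounded area distortion and $1-H/2$ under area preservation. Neither continuity nor small displacement is needed. On the other hand, regularity cannot be dropped altogether, even when the image has no degenerate pixels.

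Several questions remain. The area-preserving case $\alpha=1-H/2$ is not decided here. The exponent in Theorem 4(i) is small and has not been optimized, part (ii) gives no rate, and the minimax rates are unknown. We have not studied the numerical behavior of (4), which uses the value of $H$, or the computation of (5). Finally, the theorems concern one texture model. It would be useful to extend them to images that combine texture with edges and flat regions.

## Supplementary Materials: Proofs

### S.1 Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. In almost sure bounds they may depend on the sample. Let $\Pi_jf$ be the average of $f$ over the squares of $\mathcal D_j$. Directly from Definition 2,

$$\|f-\Pi_jf\|_1\le C2^{-j\alpha}[f]_\alpha,\qquad [\Pi_jf]_\alpha\le C2^{j\alpha}\|f\|_1. \tag{6}$$

Almost surely, $R$ is locally Hölder continuous of every order below $H$. We also use its strong local nondeterminism (Pitt 1978, Lemma 7.1): for all $m\ge1$ and $x,y_1,\dots,y_m\in\overline\Omega$,

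$$\operatorname{Var}\{R(x)\mid R(y_1),\dots,R(y_m)\}\ge c\min_i|x-y_i|^{2H}, \tag{7}$$

where $c$ depends only on $H$.

One consequence is that $R$ is almost surely constant on no segment, so it has no degenerate pixels. Indeed, suppose it is constant on a segment of length greater than $1/N$. For all small $s$, there is then a segment of length at least $1/N$, with endpoints in $s\mathbb Z^2\cap\Omega$, on which $m$ equally spaced points have intensities within $s^{H/2}$ of each other. By (7), this has probability $O(s^{-4+(m-1)H/2})$, which tends to 0 when $m$ is large.

### S.2 Proofs of Theorem 3 and Theorem 1(i)

Let $r=2^{-k}$, $\lambda=r^{-H}$ and $w(s)=\int\chi(\xi)e^{i\xi s}d\xi$. For bounded real $f$ and $g$ on $\Omega$, define

$$V_f(t)=\frac{r^{\beta-2}}{\sqrt{2\pi}}\int_\Omega f(x)\,w(\lambda(R(x)-t))\,dx,$$

$$B(f,g)=r^{-2}\iint f(x)g(y)K(\lambda(R(x)-R(y)))\,dx\,dy .$$

Since $2\beta+H=2$, Plancherel's identity and Fubini's theorem give

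$$B(f,g)=\operatorname{Re}\int V_f\overline{V_g}\,dt,\qquad \|V_f\|_1\le Cr^{-\beta}\|f\|_1. \tag{8}$$

We write $V_Q$ for $V_{1_Q}$.

**Lemma 1** *Almost surely, for every $\epsilon>0$ there is a $C$ such that, for all $k$ and all dyadic squares $Q$ of side $\rho\ge r$,*

$$\|V_Q\|_\infty\le Cr^{-\epsilon}\rho^\beta,\qquad \|V_Q\|_1\le Cr^{-\epsilon}\rho^{2-\beta}.$$

**Proof.** Let $\epsilon<\min(H,\beta)$, put $\gamma=(\beta-\epsilon)/H$, and let $m$ be even. Denote by $\Sigma$ the covariance matrix of $R(x_1),\dots,R(x_m)$. Expand the $m$-th power of $|V_Q(t)|$. All the frequencies $\zeta_i$ that occur satisfy $|\zeta_i|\ge\lambda$, so

$$\mathbb E|V_Q(t)|^m\le Cr^{m(\beta-2)}\lambda^{-m(1+\gamma)}\int_{Q^m}\int_{\mathbb R^m}\prod_i|\zeta_i|^\gamma e^{-\zeta'\Sigma\zeta/2}\,d\zeta\,dx .$$

The factor in front equals $Cr^{-m\epsilon}$. By Hölder's inequality for the law $N(0,\Sigma^{-1})$, the inner integral is at most

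$$C(\det\Sigma)^{-1/2}\prod_i(\Sigma^{-1})_{ii}^{\gamma/2}.$$

Here $1/(\Sigma^{-1})_{ii}$ is the variance of $R(x_i)$ given the other values. By (7), it is at least $c\,\delta_i^{2H}$, where $\delta_i$ is the distance from $x_i$ to the nearest other point.

Order the points so that $x_{i+1}$ is nearest to $x_i$ among $x_{i+1},\dots,x_m$. This costs a factor of at most $m!$ in the integral. Let $d_i=\min_{i'<i}|x_i-x_{i'}|$ for $2\le i\le m$, and let $d_1=d_{m+1}=2\rho$. Then

$$\delta_i\ge\min(d_i,d_{i+1})\ge \frac{d_id_{i+1}}{2\rho},\qquad \det\Sigma\ge c\prod_{i=2}^md_i^{2H}.$$

Since $H(1+2\gamma)=2-2\epsilon$, the inner integral is at most $C\rho^{(m-2)(\beta-\epsilon)}\prod_{i=2}^md_i^{-2+2\epsilon}$. Integrating over $x_m,\dots,x_1$ in turn gives

$$\mathbb E|V_Q(t)|^m\le Cr^{-m\epsilon}\rho^{(m-2)(\beta-\epsilon)+2\epsilon(m-1)+2}\le C(r^{-\epsilon}\rho^\beta)^m .$$

Take $m$ large and apply Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $k$, we have $|V_Q(t)|\le r^{-2\epsilon}\rho^\beta$ for all $Q$ and all $t\in r^4\mathbb Z\cap[-1/r,1/r]$. As $|V_Q'|\le Cr^{-3}\rho^\beta$, the bound extends, up to a constant, to the whole interval.

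The set of $t$ within $r^{H-\epsilon}$ of $R(Q)$ lies in this interval for large $k$. By Hölder continuity, its length is at most $Cr^{-\epsilon}\rho^H$. Outside this set, the supremum and the integral of $|V_Q|$ are $O(r^{10})$, because $w$ decays rapidly. Both claims follow, with $3\epsilon$ in place of $\epsilon$, since $\beta+H=2-\beta$. ∎

The next lemma is an analogue of the fact that Brownian local time can be recovered from its quadratic variation in the level variable (Perkins 1982).

**Lemma 2** *For all dyadic squares $Q$ and $Q'$, we have $\mathbb E\big|B(1_Q,1_{Q'})-|Q\cap Q'|\big|\le Cr^b$.*

**Proof.** We may assume that $r$ is small. The mean of $B(1_Q,1_{Q'})$ is $\int_Q\int_{Q'}r^{-2}\kappa((x-y)/r)\,dy\,dx$. This differs from $|Q\cap Q'|$ by $O(r)$, because $\kappa$ is a probability density with a finite first moment.

Put $A=R(x)-R(y)$ and $A'=R(x')-R(y')$. The variance is at most $Cr^{-4}$ times the integral of $|\Gamma|$ over $(x,y,x',y')\in\Omega^4$ and $(\xi,\xi')\in[1,2]^2$, where

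$$\Gamma=e^{-\lambda^2\operatorname{Var}(\xi A-\xi'A')/2}-e^{-\lambda^2\{\operatorname{Var}(\xi A)+\operatorname{Var}(\xi'A')\}/2}.$$

Let $s=r^{1-\epsilon}$ with $\epsilon$ small, and let $d=r^{1/2}$. Call a term negligible if it is at most $\exp(-cr^{-2\epsilon H})$.

If one of the four points is farther than $s$ from the other three, both exponentials are negligible by (7). Otherwise the points can be split into two pairs, each of diameter at most $2s$. These configurations have volume $O(s^4)$. Those in which the two pairs are within $d$ of each other have volume $O(s^4r)$. For the others there are two cases.

First, suppose the pairs are $\{x,y\}$ and $\{x',y'\}$. Then $\operatorname{Cov}(A,A')$ is a mixed second difference of $|\cdot|^{2H}/2$, and is $O(s^2d^{2H-2})$. Hence $|\Gamma|\le C\lambda^2s^2d^{2H-2}=Cr^{1-H-2\epsilon}$.

Second, suppose $x$ and $y$ belong to different pairs. Then $A$ has standard deviation at least $d^H$, so the second exponential is negligible. Also $A'$ is within $Cs^H$ of $A$ or of $-A$ in $L^2$. So the first exponential is negligible unless $|\xi-\xi'|\le C(s/d)^H$.

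Altogether the variance is at most $Cr^{-4\epsilon}(r+r^{1-H-2\epsilon}+r^{H/2-\epsilon})$. This is $O(r^{2b})$ for small $\epsilon$, since $2b<\min(H/2,1-H)$. ∎

**Proof of Theorem 3.** Use the parameters in (3). Let $Pf$ equal $B(f,1_Q)/|Q|$ on each $Q\in\mathcal D_j$. If $T$ preserves area and solves (1), the substitution $y=T(x')$ in (4) shows that $T_k[R,M]=PT$, coordinate by coordinate. It therefore suffices to prove that, almost surely, for all $f$ and $k$,

$$\|Pf-f\|_1\le Cr^a(\|f\|_\infty+[f]_\alpha). \tag{9}$$

Let $\Delta_k=\sum_{Q,Q'\in\mathcal D_l}\big|B(1_Q,1_{Q'})-|Q\cap Q'|\big|$, which does not depend on $\alpha$ or $f$. Lemma 2 gives $\mathbb E\Delta_k\le C16^lr^b\le Cr^{b/2}$. Hence $\Delta_k=O(r^{b/4})$ almost surely, and

$$\|P\Pi_lf-\Pi_jf\|_1\le\Delta_k\|f\|_\infty\le Cr^{b/4}\|f\|_\infty .$$

Next, write $f-\Pi_lf=\sum_{i=l+1}^k(\Pi_if-\Pi_{i-1}f)+(f-\Pi_kf)$. By Lemma 1, a function $g$ that is constant on the squares of $\mathcal D_i$, with $i\le k$, satisfies $\|V_g\|_1\le Cr^{-\epsilon}2^{i\beta}\|g\|_1$. Together with (6), (8) and $\alpha>\beta$, this yields

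$$\|V_{f-\Pi_lf}\|_1\le Cr^{-\epsilon}2^{-l(\alpha-\beta)}[f]_\alpha .$$

Using (8) and the bound on $\|V_Q\|_\infty$, we obtain

$$\|P(f-\Pi_lf)\|_1\le C4^jr^{-2\epsilon}2^{-l(\alpha-\beta)}[f]_\alpha\le Cr^{4a-2\epsilon}[f]_\alpha .$$

Finally, $\|\Pi_jf-f\|_1\le C2^{-j/2}[f]_\alpha\le Cr^a[f]_\alpha$, because $\alpha>1/2$. Taking $\epsilon=a$ and adding the three bounds proves (9). ∎

Every solution of (1) in $\mathcal T(\alpha,1)$ is thus the limit of the same sequence $T_k[R,M]$. This proves Theorem 1(i).

### S.3 Proof of Theorem 1(ii)

**Lemma 3** *Almost surely, there do not exist a compact set $E\subset\Omega$ of positive area and a $C^1$ diffeomorphism $\phi$, defined on a neighborhood of $E$, such that $\phi(x)\in\Omega$, $\phi(x)\ne x$ and $R(\phi(x))=R(x)$ for all $x\in E$.*

**Proof.** Let $s=2^{-k}$ and $e=(1,0)$, and let $N$ and $m$ be positive integers. A *configuration* consists of lattice points $u_1,\dots,u_k,v_1,\dots,v_k\in s\mathbb Z^2\cap[-1,2]^2$ and a set $I\subseteq\{1,\dots,k\}$ with at least $k/2$ elements, subject to these conditions:

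- $u_{i+1}-u_i=ms\,e$ for all $i<k$.
- For some $z\in s\mathbb Z^2$ with $|z|\le1$, both coordinates of $v_{i+1}-v_i-z$ are less than $3s$ in absolute value for all $i<k$.
- $|u_i-v_{i'}|\ge ms$ for all $i$ and $i'$, and $u_i,v_i\in\Omega$ for $i\in I$.

There are at most $Cs^{-6}25^k2^k=C\,3200^k$ configurations. Call one *matched* if $|R(u_i)-R(v_i)|\le2Ns^H$ for all $i\in I$. Condition on the values $R(v_i)$, $i\in I$, and reveal the values $R(u_i)$ one at a time. By (7), each required inequality has conditional probability at most $CNm^{-H}$. Choose $m=m(N)$ so that $(CNm^{-H})^{1/2}\le1/6400$. Then, almost surely, for each $N$ there is no matched configuration once $k$ is large.

Let $\omega_k(x)=s^{-H}\sup_{|u-x|\le2s}|R(u)-R(x)|$. By scaling, $\mathbb E\int_\Omega\omega_k$ is finite and does not depend on $k$. By Fatou's lemma, $\int_\Omega\omega_k$ is almost surely bounded along a subsequence.

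Fix a sample with both properties, and suppose that $E$ and $\phi$ exist. By Markov's inequality and a change of variables, there is an $N$ such that, along the subsequence,

$$E_k=\{x\in E:\omega_k(x)\le N,\ \omega_k(\phi(x))\le N\}$$

satisfies $|E\setminus E_k|\le|E|/4$. Take $m=m(N)$ and write $x_i=x+ims\,e$. Since $kms\to0$ and translation is continuous in $L^1$,

$$\int_E\frac1k\sum_{i=1}^k1_{E_k}(x_i)\,dx\ge\frac34|E|-o(1).$$

So, for large $k$ in the subsequence, some $x\in E$ has $x_i\in E_k$ for a set $I$ of at least $k/2$ indices.

Round the coordinates of $x_i$ and $\phi(x_i)$ down to multiples of $s$, obtaining $u_i$ and $v_i$. We have $\phi(x_{i+1})-\phi(x_i)=ms\,D\phi(x)e+o(s)$ uniformly, and $\min_E|\phi(x)-x|>0$. Hence these points form a configuration for large $k$, with $z$ the rounded value of $ms\,D\phi(x)e$. It is matched by the definition of $E_k$, which is a contradiction. ∎

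We use the following standard fact. A function of bounded variation coincides with a $C^1$ function outside a set of arbitrarily small measure (Evans and Gariepy 1992, Section 6.6).

Let $T,T'\in\mathcal T(1,\Lambda)$ both solve (1). Consider a set on which $T$ agrees with a $C^1$ map. Its subset where the Jacobian of that map vanishes has a null image, by the area formula, and is therefore null by Definition 1. So $\Omega$ is covered, up to a null set, by countably many compact sets $E_i$ on each of which (1) holds everywhere and $T$ agrees with a $C^1$ diffeomorphism $f_i$ defined near $E_i$. Let $E'_j$ and $f'_j$ be the corresponding objects for $T'$. By the lower bound in Definition 1, the sets $T'(E'_j)$ cover almost all of $\Omega$.

Suppose that $T\ne T'$ on a set of positive area. Then there are $i$, $j$ and a compact set $E\subseteq E_i$ of positive area such that $T\ne T'$ everywhere on $E$ and $T(E)\subseteq T'(E'_j)$. Put $\phi=(f'_j)^{-1}\circ f_i$. For $x\in E$, we have $\phi(x)\in E'_j$ and $T'(\phi(x))=T(x)$. Hence $\phi(x)\ne x$ and $R(\phi(x))=M(T(x))=R(x)$. This contradicts Lemma 3. ∎

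### S.4 Proof of Theorem 2

Fix $\Lambda$ and write $\alpha_c=\alpha_c(\Lambda)$. We reveal the texture one scale at a time. At each stage we keep an approximation $F_k$ to $S$ and an approximation $G_k$ to its inverse, and we rebalance them before the next scale is seen. The imbalance created by that scale is then nearly centered and has short-range dependence. Unless a bound is stated to hold almost surely, its constants are deterministic and do not depend on the starting stage $k_0$.

**Step 1: Decomposition of the image.** Let $\psi\ne0$ be a smooth radial function supported in the disc of radius $1/4$, and let $W$ be white noise on $\mathbb R^2\times(0,\infty)$. By scaling, and after normalizing $\psi$, we may represent

$$R(x)=\iint\Big\{\psi\Big(\frac{x-u}s\Big)-\psi\Big(\frac{o-u}s\Big)\Big\}s^{H-3/2}\,W(du,ds).$$

For $k\ge1$, let $\xi_k(x)$ be the integral of $\psi((x-u)/s)s^{H-3/2}$ against $W$ over $2^{-k}<s\le2^{1-k}$. The $\xi_k$ are independent, smooth, stationary Gaussian fields. Each has the law of $2^{-kH}\xi(2^k\cdot)$ for one fixed field $\xi$. The restrictions of $\xi_k$ to two sets at distance at least $2^{-k}$ are independent. Let $g_k$ be the density of $\xi_k(x)$, a centered normal density with standard deviation $c2^{-kH}$.

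Let $R_0$ be the part of the representation with $s>1$, minus $\sum_k\xi_k(o)$. It is smooth and independent of the restrictions of the $\xi_k$ to $\Omega$. Put $R_k=R_0+\xi_1+\dots+\xi_k$. The Gaussian tail bound for suprema, applied on each square of $\mathcal D_k$, gives

$$\sup_\Omega\,(|\xi_k|+2^{-k}|\nabla\xi_k|)=O(\sqrt k\,2^{-kH})\qquad\text{almost surely.}$$

Consequently, almost surely, $R_k\to R$ uniformly on $\Omega$, and the event

$$A_k=\Big\{\sup_\Omega|\nabla R_k|\le k^{2/3}2^{k(1-H)},\quad |R_k(x)-R_k(y)|\le k|x-y|^H\text{ on }\Omega\Big\}$$

holds for all large $k$.

**Step 2: Plans.** If $\Lambda=1$, set $\epsilon=0$. Otherwise choose $\epsilon\in(0,1/2]$ with $[1-\epsilon,1+\epsilon]\subseteq[\Lambda^{-1},\Lambda]$. Put $\epsilon_k=\epsilon(1-1/k)$ and $j_k=\lceil\log_2k\rceil$. At stage $k$, the squares of $\mathcal D_{j_k}$ are called *zones* and those of $\mathcal D_{k+j_k}$ are called *tiles*. There are at most $4k^2$ zones. They serve to make the limit invertible.

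We construct maps $F_k,G_k:\Omega\to\Omega$ for $k\ge k_0$, with $F_k$ constant on the tiles of stage $k$. They are measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by the restrictions of $R_0,\dots,R_k$ to $\Omega$ and by the auxiliary random variables used so far. Write $\mathbb E_k$ for expectation given $\mathcal F_k$.

A *plan* at stage $k$ is an $\mathcal F_k$-measurable probability law for a triple $(X,Y,\tau)\in\Omega^2\times\mathbb R$ such that

- $(X,\tau)$ has density $g_{k+1}(t-R_k(x))$, and
- $(Y,\tau)$ has density $\theta(y,t)\,g_{k+1}(t-R_k(y))$, where $|\theta-1|\le\epsilon_k$.

Its *cost* is

$$c_k=\mathbb E_k\big[\,|F_k(X)-Y|+1\{X\text{ and }G_k(Y)\text{ lie in different zones of stage }k\}\big].$$

At stage $k_0$, take $F_{k_0}$ and $G_{k_0}$ constant, and use the plan in which $X$ and $Y$ are conditionally i.i.d. given $\tau$. Then $\theta=1$ and $c_{k_0}\le3$.

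At later stages we choose the plan by linear programming. Define two measures of equal mass on $\Omega^2$ by

$$\nu_k^t(\Phi)=\int_\Omega\Phi(x,F_k(x))\,g_{k+1}(t-R_k(x))\,dx,$$

$$\mu_k^t(\Phi)=\int_\Omega\Phi(G_k(y),y)\,g_{k+1}(t-R_k(y))\,dy .$$

Partition $\Omega^2$ into the finitely many cells $Z\times Q$, with $Z$ a zone and $Q\in\mathcal D_k$. Define the distance between $Z\times Q$ and $Z'\times Q'$ as $1\{Z\ne Z'\}$ plus the distance between the centers of $Q$ and $Q'$. Let $\mathcal L_k$ be the set of functions that are constant on cells and 1-Lipschitz for this distance.

For each $t$, minimize the cost of transporting $\nu^t_k$ to $\theta\mu^t_k$, over cellwise constant weights $\theta$ with $|\theta-1|\le\epsilon_k$. The cost is infinite if the masses differ. By Kantorovich duality and the minimax theorem, the minimum is

$$e_k(t)=\min_\theta\sup_{\Phi\in\mathcal L_k}(\nu^t_k-\theta\mu^t_k)(\Phi)=\sup_{\Phi\in\mathcal L_k}\big\{\nu_k^t(\Phi)-\mu_k^t(\Phi)-\epsilon_k\mu_k^t(|\Phi|)\big\}. \tag{10}$$

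Subtracting a $\mu_k^t$-median from $\Phi$ does not decrease the last expression. Hence the supremum may be restricted to $\mathcal L_k^*=\{\Phi\in\mathcal L_k:|\Phi|\le3\}$.

Take the lexicographically first optimal solution, which is a measurable choice. Draw $\tau$ with density $t\mapsto\nu_k^t(1)$, and then draw a pair of cells from the normalized optimal transport at $t=\tau$. Finally, draw $X$ and $Y$ with densities proportional to $g_{k+1}(\tau-R_k(\cdot))$, conditioned on $(X,F_k(X))$ and $(G_k(Y),Y)$ lying in the respective cells. This is a plan, and

$$c_k\le\int e_k(t)\,dt+2^{1-k}. \tag{11}$$

**Step 3: The update.** To each tile $q$ of stage $k+1$, attach a uniform point $X_q\in q$ and a uniform random number, independently of everything else. That number is used to generate the following draws from the conditional laws of the plan.

- On $q$, let $F_{k+1}$ be one draw from the law of $Y$ given $(X,\tau)=(X_q,R_{k+1}(X_q))$.
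- For $y\in q$, let $G_{k+1}(y)$ be a draw from the law of $X$ given $(Y,\tau)=(y,R_{k+1}(y))$, chosen to be jointly measurable in $y$ and the random number.

Condition on $\mathcal F_k$. Let $X'$ be a further independent uniform point of $\Omega$, and let $q$ be its tile. Since $\xi_{k+1}(x)$ has density $g_{k+1}$ at every $x$, the triple

$$(X,Y,\tau)=(X_q,\ F_{k+1}(X'),\ R_{k+1}(X_q)) \tag{12}$$

is distributed according to the plan. Similarly, the law of $(G_{k+1}(X'),X',R_{k+1}(X'))$ has density $1/\theta\le2$ with respect to the plan. Let $z_k$ be the area of the set of $y$ for which $G_{k+1}(y)$ and $G_k(y)$ lie in different zones of stage $k$. It follows that

$$\mathbb E_k\|F_{k+1}-F_k\|_1\le c_k,\qquad \mathbb E_kz_k\le2c_k. \tag{13}$$

**Step 4: The cost contracts.**

**Lemma 4** *For all sufficiently large $k$, on the event $A_k$,*

$$\mathbb E_kc_{k+1}\le Ck^{-1/3}c_k+Ck^62^{-k\alpha_c}.$$

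**Proof.** Write $r=2^{-k}$, $g=g_{k+2}$, $\nu=\nu^t_{k+1}$ and $\mu=\mu^t_{k+1}$. A bar denotes the conditional mean given $\mathcal F_k$. Use the realization (12), and put $\tau'=R_{k+1}(X')$. The points $X$ and $X'$ share a tile, and hence a zone. So, for $\Phi$ constant on the cells of stage $k+1$,

$$\bar\nu(\Phi)=\mathbb E_k[\Phi(X,Y)g(t-\tau')],\qquad \bar\mu(\Phi)=\mathbb E_k[\Phi(X,Y)g(t-\tau)/\theta(Y,\tau)].$$

We compare both with $m(\Phi)=\mathbb E_k[\Phi(X,Y)g(t-\tau)]$. Since $|\theta-1|\le\epsilon_k$,

$$m(\Phi)\le\bar\mu(\Phi)+\epsilon_k\bar\mu(|\Phi|),\qquad m(|\Phi|)\le2\bar\mu(|\Phi|). \tag{14}$$

*(a) The error from using tiles.* Let $J(t)=\sup_{\Phi\in\mathcal L_{k+1}}|\bar\nu(\Phi)-m(\Phi)|$. The variable $\Phi(X,F_k(X))$ depends only on the tile. Given the tile, $\tau$ and $\tau'$ have the same law. We may therefore subtract $\Phi(X,F_k(X))$ from $\Phi(X,Y)$ in the difference $\bar\nu(\Phi)-m(\Phi)$, which gives

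$$J(t)\le\mathbb E_k\big[(|Y-F_k(X)|+r)\,|g(t-\tau')-g(t-\tau)|\big].$$

We have $|X-X'|\le r/k$, so $|R_k(X)-R_k(X')|\le k^{-1/3}r^H$ on $A_k$. Given $X$ and $X'$, the difference $\xi_{k+1}(X)-\xi_{k+1}(X')$ is centered normal with standard deviation at most $Cr^H/k$. Hence

$$|\tau-\tau'|\le2k^{-1/3}r^H\quad\text{except with probability at most }2e^{-ck^{4/3}}\le r. \tag{15}$$

Since $\int|g(t-\tau')-g(t-\tau)|\,dt\le\min(2,Cr^{-H}|\tau-\tau'|)$, we obtain

$$\int J(t)\,dt\le Ck^{-1/3}c_k+Cr. \tag{16}$$

*(b) The fluctuation.* Put $\delta=(\epsilon_{k+1}-\epsilon_k)/4$. For $\pi\in\{\nu,\mu\}$, define

$$N_\pi(t)=\sup_{\Phi\in\mathcal L^*_{k+1}}\{(\pi-\bar\pi)(\Phi)-\delta\bar\pi(|\Phi|)\}.$$

We claim that

$$\mathbb E_k\int N_\pi(t)\,dt\le Ck^6r^{\alpha_c}. \tag{17}$$

For $0\le j\le k+1$, let $\mathcal U_j$ consist of the sets $U=Z\times Q$, where $Z$ is a zone of stage $k+1$ and $Q\in\mathcal D_j$. On each such set, let $\Phi_j$ equal a value of $\Phi$ on that set with the smallest modulus. Put $\Phi_{-1}=0$, and note that $\Phi_{k+1}=\Phi$. Let $a_U$ be the value of $\Phi_j-\Phi_{j-1}$ on $U\in\mathcal U_j$. Then

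$$\Phi=\sum_j\sum_{U\in\mathcal U_j}a_U1_U,\qquad |a_U|\le3\cdot2^{-j},\qquad |a_U|\le2|\Phi|\ \text{ on }U.$$

The last inequality gives $\sum_{j,U}|a_U|\bar\pi(U)\le(2k+4)\bar\pi(|\Phi|)$. With $\delta'=\delta/(2k+4)$ and $D_U=\pi(U)-\bar\pi(U)$, it follows that

$$N_\pi(t)\le3\sum_{j=0}^{k+1}2^{-j}\sum_{U\in\mathcal U_j}\big(|D_U|-\delta'\bar\pi(U)\big)_+ . \tag{18}$$

Split the integral defining $\pi(U)$ over the squares of $\mathcal D_{k+1}$. Each term lies in $[0,Cr^{2-H}]$. Given $\mathcal F_k$, it depends only on $\xi_{k+1}$ in its own square and on the variables attached to the tiles in that square. Terms from squares that do not touch are therefore conditionally independent. Bounding each remaining covariance by second moments gives

$$\mathbb E_kD_U^2\le Cr^{2-H}\bar\pi(U). \tag{19}$$

Only a short range of $t$ matters for each $U$. For $U=Z\times Q\in\mathcal U_j$, let $I_U$ be the interval of half-length $3k2^{-jH}$ about the value of $R_k$ at the center of $Q$. The measure $\bar\pi(dx,dy)\,dt$ is a probability measure. Under it, $|t-R_k(y)|\le kr^H$ except with probability $O(r)$. This follows from (15) and the Gaussian tails of $g$ and of $\tau-R_k(Y)$. On $A_k$ we therefore have, for each $j$,

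$$\sum_{U\in\mathcal U_j}\int_{t\notin I_U}\bar\pi(U)\,dt\le Cr,\qquad \sum_{U\in\mathcal U_j}|I_U|\le Ck^32^{j(2-H)}.$$

As $\mathbb E_k|D_U|\le2\bar\pi(U)$, the values $t\notin I_U$ contribute $O(r)$ to the expected integral of (18).

If $\Lambda=1$, then (19) and the Cauchy–Schwarz inequality bound the remaining contribution by

$$C\sum_j2^{-j}r^\beta\big(k^32^{j(2-H)}\big)^{1/2}\le Ck^{3/2}r^\beta .$$

If $\Lambda>1$, then $\delta'\ge ck^{-3}$. The inequality $(|D|-v)_+\le D^2/(4v)$ and (19) show that each positive part in (18) has conditional mean at most $Ck^3r^{2-H}$. The remaining contribution is then at most

$$C\sum_{j\le k+1}2^{-j}\,k^32^{j(2-H)}\,k^3r^{2-H}\le Ck^6r .$$

This proves (17).

*(c) Conclusion.* Let $\Phi\in\mathcal L^*_{k+1}$ and $\Psi=\Phi+\epsilon_{k+1}|\Phi|$. Both $|\Phi|$ and $-\Psi/2$ belong to $\mathcal L^*_{k+1}$. By (14) and the definitions of $J$ and $N_\pi$,

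$$\nu(\Phi)\le\bar\mu(\Phi)+(\epsilon_k+2\delta)\bar\mu(|\Phi|)+N_\nu+2J,$$

$$\mu(\Psi)\ge\bar\mu(\Phi)+(\epsilon_{k+1}-2\delta)\bar\mu(|\Phi|)-2N_\mu .$$

The two coefficients of $\bar\mu(|\Phi|)$ are equal. Subtracting and using (10) gives $e_{k+1}\le N_\nu+2N_\mu+2J$. The lemma now follows from (11), (16) and (17). ∎

**Step 5: The limit.** Take $k_0$ large. Let $u_k=\mathbb E[c_k1_{A_{k_0}\cap\dots\cap A_k}]$ and $A_*=\bigcap_{k\ge k_0}A_k$. Lemma 4 gives $u_{k+1}\le Ck^{-1/3}u_k+Ck^62^{-k\alpha_c}$, where $Ck^{-1/3}\le1/4$ and $u_{k_0}\le3$. Hence

$$u_k\le Ck_0^{-1/3}4^{-(k-k_0)}+Ck^62^{-k\alpha_c},\qquad k>k_0. \tag{20}$$

By (13), almost surely on $A_*$,

$$\sum_k2^{k\alpha}\big(c_k+\|F_{k+1}-F_k\|_1+z_k\big)<\infty\qquad\text{for all }\alpha<\alpha_c. \tag{21}$$

Fix such an outcome. Then $F_k$ converges in $L^1$ to a map $S$. By (6),

$$[F_{k+1}-F_k]_\alpha\le C(k2^k)^\alpha\|F_{k+1}-F_k\|_1,$$

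so (21) gives $[S]_\alpha<\infty$ for all $\alpha<\alpha_c$. Since $\sum z_k<\infty$, for a.e. $y$ the points $G_k(y)$ and $G_{k+1}(y)$ eventually share a zone of stage $k$. The zones are nested and shrink, so $G_k$ converges a.e. to a map $G$.

With the outcome still fixed, let $(X_k,Y_k,\tau_k)$ be distributed according to the plan of stage $k$. The point $X_k$ is uniform, and the mean of $|S(X_k)-Y_k|$ is at most $\|S-F_k\|_1+c_k\to0$. Thus $(X_k,Y_k)$ converges in law to $(X,S(X))$, with $X$ uniform. This has three consequences.

First, each $Y_k$ has a density with values in $[1-\epsilon,1+\epsilon]$, and hence so does $S(X)$. Therefore $S$ has distortion at most $\Lambda$.

Second, $\tau_k-R_k(X_k)$ and $\tau_k-R_k(Y_k)$ tend to 0 in probability, and $R_k\to R$ uniformly. Since $R$ is continuous, $R\circ S=R$ a.e.

Third, the mean of $|G(Y_k)-X_k|$ is at most $2\|G-G_k\|_1+\sqrt2(c_k+2^{-j_k})\to0$. The densities of $Y_k$ and $S(X)$ are bounded by 2, so we may approximate $G$ in $L^1$ by continuous maps and pass to the limit. This gives $G\circ S=\mathrm{id}$ a.e. The set on which $S\circ G=\mathrm{id}$ fails then has a null preimage under $S$, so it is null. Hence $S$ is a.e. invertible.

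**Step 6: Most points move.** By (13) and (20),

$$\mathbb E\big[1_{A_*}\|S-F_{k_0+1}\|_1\big]\le\sum_{k>k_0}u_k\to0\qquad\text{as }k_0\to\infty. \tag{22}$$

It remains to examine the initial plan. Write $g=g_{k_0+1}$ and $\ell(t)=\int_\Omega g(t-R_{k_0}(x))\,dx$. The plan has density

$$g(t-R_{k_0}(x))\,g(t-R_{k_0}(y))/\ell(t).$$

The variance of $R_{k_0}(x)-R_{k_0}(y)$ is at least $|x-y|^{2H}-C2^{-2k_0H}$, and $g$ has variance $c2^{-2k_0H}$. Therefore

$$\mathbb E\,(g*g)(R_{k_0}(x)-R_{k_0}(y))\le C|x-y|^{-H}.$$

For $N\ge1$, the event that $|\tau|>N$ or $\ell(\tau)<N^{-2}$ has probability at most $C/N$. On its complement, bound $1/\ell$ by $N^2$. For every $\rho>0$, this gives

$$\mathbb P(|X-Y|\le2\rho)\le C/N+CN^2\rho^{2-H}.$$

By (12), the same bound applies to the expected area of $\{x:|F_{k_0+1}(x)-x|\le\rho\}$ when $k_0$ is large. Combining it with (22), we get

$$\limsup_{k_0\to\infty}\mathbb E\big[1_{A_*}|\{x:S(x)=x\}|\big]\le C/N+CN^2\rho^{2-H}.$$

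Letting $\rho\to0$ and then $N\to\infty$ shows that the limit is 0. Also $\mathbb P(A_*)\to1$.

Thus, for each $p>0$, the construction produces a map with all the required properties with probability tending to 1. The existence of such a map is a property of $R$ alone, so, conditioning on $R$, it holds almost surely. Finally, intersect these events over $p=1/i$ and $\Lambda\in\{1,1+1/i'\}$, for positive integers $i$ and $i'$. ∎

### S.5 Proof of Theorem 4

Almost surely $[R]_\eta<\infty$. By (6), uniformly over each parameter set,

$$\mathbb E\big(\|\widehat R-R\|_1+\|\widehat M-M\|_1\big)\le Ch^\eta+\frac{2\sigma}{nh}\le Cn^{-\eta/2}. \tag{23}$$

(i) Since $K$ is Lipschitz,

$$\|\widehat T-T_k[R,M]\|_1\le Cr^{-2-H}\big(\|\widehat R-R\|_1+\|\widehat M-M\|_1\big).$$

Here $r$ is of order $n^{-\eta/8}$, so the right side has mean $O(n^{-\eta/8})$. Adding the bound of Theorem 3 gives the claim.

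(ii) The class $\mathcal T(1,\Lambda,L)$ is compact in $L^1$. Indeed, it is totally bounded by (6), and both of its defining conditions pass to limits. Every admissible $M$ satisfies $|M|\le\|R\|_\infty$ a.e. and $[M]_\eta\le L$, and these conditions also define a compact set. The map $(M,T')\mapsto M\circ T'$ is continuous in $L^1$, as one sees by approximating $M$ with Lipschitz functions and using $\|f\circ T'\|_1\le\Lambda\|f\|_1$.

Hence $\Theta_R(1,\Lambda,L)\times\mathcal T(1,\Lambda,L)$ is compact, and $\|M\circ T'-R\|_1$ is a continuous function on it. By Theorem 1(ii), this function vanishes only when $T'=T$. So, for each $\epsilon>0$, it is at least some $\delta>0$ wherever $\|T'-T\|_1\ge\epsilon$. On the other hand, (5) gives

$$\|M\circ\widetilde T-R\|_1\le2\Lambda\|\widehat M-M\|_1+2\|\widehat R-R\|_1+1/n .$$

By (23) and Markov's inequality, the maximal risk is at most $\epsilon+Cn^{-\eta/2}/\delta$. Since $\epsilon$ is arbitrary, the claim follows.

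(iii) Take $S$ from Theorem 2 with $p=1/2$. For large $L$, both $(\mathrm{id},R)$ and $(S,R)$ belong to $\Theta_R(\alpha,\Lambda,L)$. They produce identically distributed data. By the triangle inequality, every estimator has risk at least $\|S-\mathrm{id}\|_1/2>0$ at one of them. ∎

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984), "On optimal matchings," *Combinatorica*, **4**, 259–264.

Anderes, E., and Chatterjee, S. (2009), "Consistent estimates of deformed isotropic Gaussian random fields on the plane," *Annals of Statistics*, **37**, 2324–2350.

Anderes, E.B., and Stein, M.L. (2008), "Estimating deformations of isotropic Gaussian random fields on the plane," *Annals of Statistics*, **36**, 719–741.

Bao, L., Xiao, B., Ying, S., and Sommer, S. (2026), "A diffeomorphism groupoid and algebroid framework for discontinuous image registration," arXiv:2603.11806.

Basu, R., Sidoravicius, V., and Sly, A. (2018), "Lipschitz embeddings of random fields," *Probability Theory and Related Fields*, **172**, 1121–1179.

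Brox, T., Bruhn, A., Papenberg, N., and Weickert, J. (2004), "High accuracy optical flow estimation based on a theory for warping," *Proceedings of the European Conference on Computer Vision*, 25–36.

Cuzick, J., and DuPreez, J.P. (1982), "Joint continuity of Gaussian local times," *Annals of Probability*, **10**, 810–817.

Dudley, R.M. (1969), "The speed of mean Glivenko–Cantelli convergence," *Annals of Mathematical Statistics*, **40**, 40–50.

Evans, L.C., and Gariepy, R.F. (1992), *Measure Theory and Fine Properties of Functions*, Boca Raton: CRC Press.

Haber, E., and Modersitzki, J. (2004), "Numerical methods for volume preserving image registration," *Inverse Problems*, **20**, 1621–1638.

Hagege, R., and Francos, J.M. (2010), "Parametric estimation of affine transformations: an exact linear solution," *Journal of Mathematical Imaging and Vision*, **37**, 1–16.

Nash, J. (1954), "$C^1$ isometric imbeddings," *Annals of Mathematics*, **60**, 383–396.

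Perkins, E. (1982), "Local time is a semi-martingale," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **60**, 79–117.

Pitt, L.D. (1978), "Local times for Gaussian vector fields," *Indiana University Mathematics Journal*, **27**, 309–330.

Qiu, P., and Xing, C. (2013), "On nonparametric image registration," *Technometrics*, **55**, 174–188.

Rohlfing, T. (2012), "Image similarity and tissue overlaps as surrogates for image registration accuracy: widely used but unreliable," *IEEE Transactions on Medical Imaging*, **31**, 153–163.

Rohlfing, T., and Avants, B. (2012), "'Nonparametric Local Smoothing' is not image registration," *BMC Research Notes*, **5**, 610.

Xiao, Y. (1997), "Hölder conditions for the local times and the Hausdorff measure of the level sets of Gaussian random fields," *Probability Theory and Related Fields*, **109**, 129–157.

Xing, C., and Qiu, P. (2011), "Intensity based image registration by nonparametric local smoothing," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **33**, 2081–2092.

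Zach, C., Pock, T., and Bischof, H. (2007), "A duality based approach for realtime TV-$L^1$ optical flow," *Pattern Recognition (Proceedings of the DAGM Symposium)*, 214–223.
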